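\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{asp}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bchi}{\bm{\chi}}
\newcommand{\T}{^{\rm T}}

\begin{document}
\title{Worst-Case Convergence Rates of Linearized ADMM\\ for the Nonconvex LASSO}
\author{Claude}
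\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linearized ADMM has vanishing residuals on least squares problems with almost any separable sparsity penalty. We study how fast its iterates converge, for concave piecewise smooth penalties and the parameter rule of Liu, Shen and Gu. A rate $O(k^{-\alpha})$ with $\alpha>0$ independent of the dimension holds for all data and initial points if and only if the penalty is piecewise quadratic. For every other such penalty, including $\ell_p$ with $0<p<1$, there are problems in $N$ unknowns and runs that converge no faster than $k^{-(4+o(1))/N^2}$. The construction shows that the Kurdyka--\L ojasiewicz exponent of $\ell_p$-regularized least squares can be arbitrarily close to one. For $\ell_p$ our slow runs start at special points and end at saddle points. If the fourth derivative of the penalty is positive somewhere, as for the arctangent, they start from an open set and end at a strict local minimizer. The order $N^{-2}$ is exact for generic smooth penalties, for which every bounded run converges at the rate $O(k^{-1/((N+1)(N+2))})$. For piecewise cubic penalties that are not piecewise quadratic, the worst-case exponent is $2^{-\Theta(N)}$.
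\end{abstract}

\section{Introduction}

In compressed sensing and sparse regression, the $\ell_1$-norm is often replaced by a concave penalty, which shrinks large coefficients less. Common choices are $\ell_p$ \cite{Chartrand}, the logarithm and the arctangent \cite{CWB}, and the minimax concave penalty (MCP) \cite{Zhang}. The resulting problems are nonconvex and nonsmooth, but their proximal subproblems are one-dimensional.

The linearized alternating direction method of multipliers (ADMM) of Liu, Shen and Gu \cite{LSG} solves these subproblems in parallel. Its analysis asks almost nothing of the penalty, and shows that the increments of the iterates and the optimality residuals tend to zero. The application section of \cite{LSG} therefore treats $\ell_p$ and other sparsity measures together, while the experiment uses MCP. It is natural to ask whether a convergence rate for the iterates can be added at the same level of generality. We show that it cannot, and that MCP belongs to the only class of piecewise smooth concave penalties with a dimension-free power rate.

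\subsection{Main problems}

We consider the nonconvex LASSO in the form used in \cite{LSG},
\begin{equation}\label{prob}
\begin{array}{ll}
\mbox{minimize} & f(\bx)+\|\by-\bb\|^2,\qquad f(\bx)=\lambda\sum_{i=1}^N F(x_i),\\
\mbox{subject to} & \bA\bx-\by=\bo,
\end{array}
\end{equation}
where $\bA\in\R^{M\times N}$, $\bb\in\R^M$ and $\lambda>0$. Eliminating $\by$ gives the objective
\[
\Phi(\bx)=f(\bx)+\|\bA\bx-\bb\|^2 .
\]
The following assumption is in force throughout.

\begin{asp}\label{asp}
The penalty $F:\R\to\R$ satisfies two conditions.
\begin{itemize}
\item[1.] It is even, $F(0)=0$, and it is concave and nondecreasing on $[0,\infty)$.
\item[2.] It is $C^\infty$ outside a finite set of breakpoints, which contains $0$.
\end{itemize}
\end{asp}

We fix $F$ and ask how slowly the iterates can approach their limit, over all data with $N$ unknowns and all initial points.

\subsection{Related Works}

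Rates for nonconvex descent methods are usually derived from the Kurdyka--\L ojasiewicz (KL) exponent of the objective \cite{AB}. Such results are available for proximal and linearized ADMM \cite{BN,Yashtini}, but they leave the exponent to be determined.

Li and Pong \cite{LP} proved that the exponent is $1/2$ for least squares with MCP, SCAD and related piecewise quadratic penalties. For $\ell_p$, Hu, Li, Meng and Yang \cite{HLMY} proved quadratic growth at every local minimizer, and noted that the KL exponent of the objective was unknown. Li, Meng and Yang \cite{LMY} determined it at local minimizers and at certain other nondegenerate points. Wu, Pan and Yang \cite{WPY} showed that the exponent $1/2$ can be tested on the support of the point. These are the results closest to ours. We know of no earlier lower bound for $\ell_p$ least squares that approaches one as $N$ grows.

For polynomials of fixed degree, the distance from the exponent to one is at least exponentially small in the dimension \cite{DK}. Examples based on chains of powers show that this order is attained \cite{Kollar}, and we use such a chain for cubic penalties. Our result for generic penalties follows the classical principle that very degenerate singularities have large codimension \cite{Tougeron}. Here the codimension must be counted when only one function of one variable is generic and the data are arbitrary.

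\subsection{Contribution}

\begin{itemize}
\item \textbf{Slow runs for each fixed penalty:} If $F$ is not piecewise quadratic and $N\ge6$, some run converges no faster than $k^{-4/((N-3)(N-5))}$. The penalty is given, and only the data and the initial point are designed.
\item \textbf{Slow runs at local minimizers:} If $F^{(4)}$ is positive somewhere, the same bound holds for an open set of initial points, and the limit is a strict local minimizer.
\item \textbf{Matching rates:} For generic smooth penalties, the exponent in this bound is optimal up to a factor $4+o(1)$. Genericity cannot be omitted, because a single cubic piece makes the exponent exponentially small.
\end{itemize}

\subsection{Outline}

Section \ref{sec:pre} fixes notation. Section \ref{sec:main} recalls the algorithm and states the results. Section \ref{sec:dis} discusses their scope and applies them to common penalties, and Section \ref{sec:con} concludes. The detailed proofs are in the Appendix.

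\section{Preliminary}\label{sec:pre}

\subsection{Notation}

Vectors and matrices are bold, and a superscript $k$ counts iterations. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\partial$ the regular subdifferential. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the problem, the parameters and the run, but not on $k$. We write $a\asymp b$ if $cb\le a\le Cb$, and $a\sim b$ if $a/b\to1$.

\subsection{Definition}

\begin{defi}{\bfseries (Piecewise Polynomial Penalty)}
The penalty $F$ is piecewise quadratic, or piecewise cubic, if on each interval cut out by its breakpoints it is a polynomial of degree at most two, or at most three, respectively.
\end{defi}

\begin{defi}{\bfseries (KL Exponent)}
A function $G$ that is smooth near $\bx^*$ has KL exponent $\vartheta$ there if $\|\nabla G(\bx)\|\ge c\,(G(\bx)-G(\bx^*))^{\vartheta}$ for all $\bx$ near $\bx^*$ with $G(\bx)>G(\bx^*)$.
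\end{defi}

\begin{defi}\label{def:order}{\bfseries (Order of a Stationary Point)}
Let $G$ be $C^\infty$ near the origin, with $G(\bo)=0$ and $\nabla G(\bo)=\bo$. Suppose that in some linear coordinates $(u,\bw)$, with $u$ scalar, $\nabla^2G(\bo)={\rm diag}(0,\bH)$ and $\bH$ is nonsingular. Let $\bw(u)$ be the local solution of $\nabla_{\bw}G(u,\bw)=\bo$. The reduced function is $P(u)=G(u,\bw(u))$. For an even $m\ge4$, we say that $G$ has order $m$ if
\[
P(u)=\delta u^m+O(|u|^{m+1})\quad\mbox{with }\delta>0 .
\]
\end{defi}

\begin{rem}\label{rem:order}
We have $\nabla G(u,\bw(u))=(P'(u),\bo)$. A stationary point of order $m$ is therefore isolated and has no KL exponent below $1-1/m$. It is a strict local minimizer if $\bH\succ0$.
\end{rem}

\section{Linearized ADMM: lower and upper bounds}\label{sec:main}

\subsection{Linearized ADMM updating rules}

On problem \eqref{prob}, Algorithms 1 and 2 of \cite{LSG} both read
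\begin{equation}\label{alg}
\begin{aligned}
\bx^{k+1}&\in{\bf prox}_{f/L_x}\Big\{\bx^k-\tfrac1{L_x}\bA\T\big[\bg^k+\beta(\bA\bx^k-\by^k)\big]\Big\},\\
\by^{k+1}&=\tfrac1{L_y+\beta}\big[(L_y-2)\by^k+2\bb+\bg^k+\beta\bA\bx^{k+1}\big],\\
\bg^{k+1}&=\bg^k+\beta(\bA\bx^{k+1}-\by^{k+1}),
\end{aligned}
\end{equation}
where the proximal step returns any global minimizer. The parameter rule in \cite[Theorem 1]{LSG} becomes
\begin{equation}\label{par}
L_y\ge9,\qquad \beta\ge3L_y^2,\qquad L_x\ge\beta\|\bA\|^2+25 .
\end{equation}
A \emph{run} is an infinite sequence satisfying \eqref{alg} with parameters satisfying \eqref{par}. The \emph{worst-case exponent} $\alpha_N(F)$ is the supremum of all $\alpha\ge0$ with the following property: on every problem \eqref{prob} with $N$ unknowns, every run with $\bx^k\to\bx^*$ satisfies $\|\bx^k-\bx^*\|=O(k^{-\alpha})$.

\subsection{Convergence analysis}

We begin with the lower bound.

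\begin{thm}\label{thm:lower}
Under Assumption \ref{asp}, let $\lambda>0$, $N\ge6$ and $n=\lfloor N/2\rfloor-2$. Suppose that $F'''(t_0)\ne0$ and $F^{(4)}(t_0)\ne0$ at some $t_0>0$ that is not a breakpoint. Then there are an invertible $\bA\in\R^{N\times N}$, a vector $\bb$ and an isolated stationary point $\bx^*$ of $\Phi$ with the following properties.
\begin{itemize}
\item[1.] The function $\Phi$ has no KL exponent below $1-1/(n^2+n+2)$ at $\bx^*$.
\item[2.] For all parameters satisfying \eqref{par}, some run satisfies
\begin{equation}\label{slow}
\bx^k\to\bx^*,\qquad \|\bx^k-\bx^*\|\ge c\,k^{-1/(n^2+n)}\quad(k\ge1).
\end{equation}
\item[3.] If $F^{(4)}(t_0)>0$, then $\bx^*$ is a strict local minimizer, and for all parameters satisfying \eqref{par}, \eqref{slow} holds for a nonempty open set of initial points $(\bx^0,\by^0,\bg^0)$.
\end{itemize}
\end{thm}

\begin{proof}
The details are in Appendix \ref{app:lower}. On a small scale around $t_0$, a pair of coordinates can approximately enforce one quadratic equation. We use $n$ pairs to produce $n$ different square roots of a common variable. Their $n(n+1)/2$ products are quadratic in the unknowns, so we can add any small combination of them to the loss. This lets us prescribe that many Taylor coefficients of the reduced function, whatever the higher derivatives of $F$ are. One more pair makes the reduced function even, which doubles its order. The slow run lies on a center manifold of \eqref{alg}.
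\end{proof}

The next theorem shows that no bound valid for all these penalties can improve the order $N^{-2}$. For $I=\R$ or $I=(0,\infty)$, give $C^\infty(I)$ the Whitney topology. A set is \emph{residual} if it contains a countable intersection of dense open sets. Residual sets are dense in this topology \cite{GG}.

\begin{thm}\label{thm:generic}
There are residual sets $\mathcal R_I\subset C^\infty(I)$ with the following property. Let $F$ satisfy Assumption \ref{asp} and agree on $(0,\infty)$, up to a constant, with some $\varphi\in\mathcal R_I$. If $I=(0,\infty)$, assume also that $F'(0+)=\infty$. Then for all $N,\bA,\bb,\lambda$, every bounded run converges, and its limit $\bx^*$ satisfies
\[
\|\bx^k-\bx^*\|=O\big(k^{-1/((N+1)(N+2))}\big).
\]
Moreover, $F$ is not piecewise quadratic.
\end{thm}

\begin{proof}
See Appendix \ref{app:generic}.
\end{proof}

We call the penalties in Theorem \ref{thm:generic} \emph{generic}. Strict monotonicity and a negative second derivative persist under small Whitney perturbations. Hence there are generic penalties arbitrarily close to $\arctan|t|$, with $I=\R$, and to $|t|^p$, with $I=(0,\infty)$.

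\subsection{Piecewise polynomial penalties}

Nongeneric penalties can be much better or much worse. The first part of the next theorem is essentially known from \cite{LP}, and is included to complete the classification.

\begin{thm}\label{thm:poly}
Under Assumption \ref{asp}, the following statements hold.
\begin{itemize}
\item[1.] If $F$ is piecewise quadratic, then every run converges R-linearly.
\item[2.] If $F$ is piecewise cubic, then $\alpha_N(F)\ge1/(3\cdot6^{N-1})$.
\item[3.] If $F$ is a polynomial of degree exactly three on some open interval and $N\ge6$, then $\alpha_N(F)\le1/(2^{\lfloor N/2\rfloor}-2)$.
\end{itemize}
\end{thm}

\begin{proof}
See Appendix \ref{app:poly}.
\end{proof}

\begin{cor}\label{cor}
Under Assumption \ref{asp}, $\inf_N\alpha_N(F)>0$ if and only if $F$ is piecewise quadratic. For every other $F$ and $N\ge6$, the right inequality in
\[
\frac1{(N+1)(N+2)}\le\alpha_N(F)\le\frac4{(N-3)(N-5)}
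\]
holds. For generic $F$, both inequalities hold.
\end{cor}

\begin{proof}
If $F$ is not piecewise quadratic, then $F'''\ne0$ on some open interval in $(0,\infty)$. If $F^{(4)}$ is nonzero somewhere on it, apply Theorem \ref{thm:lower}. Otherwise apply part 3 of Theorem \ref{thm:poly}. In both cases the right inequality follows from $2^{n+2}-2\ge n^2+n\ge(N-3)(N-5)/4$. The other claims are Theorem \ref{thm:generic} and part 1 of Theorem \ref{thm:poly}.
\end{proof}

\section{Discussion}\label{sec:dis}

\subsection{Saddle points versus local minimizers}

A sign condition is needed in part 3 of Theorem \ref{thm:lower}. Suppose that $F$ is smooth with $F^{(4)}<0$ on $(0,\infty)$. At any point, the fourth derivative of $\Phi$ along a direction within the support is then negative. At a local minimizer the second derivative along that direction must therefore be positive. This is the argument of \cite{HLMY} for $\ell_p$. For such penalties our limits are saddle points, and we make no claim about random initial points.

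The data in all our examples are chosen adversarially. The results are thus consistent with the fast convergence that \cite{LSG} reports on Gaussian data.

\subsection{Other algorithms}

The statement about the KL exponent does not involve any algorithm. The construction of slow runs uses only that the iteration is a local diffeomorphism satisfying \eqref{smooth} below. The proximal gradient method with a constant step smaller than $1/(2\|\bA\|^2)$ has these properties on our examples, with $\Phi$ as its energy. The lower bounds therefore hold for iterative thresholding as well.

\subsection{Application}

The penalties $|t|^p$ with $0<p<1$, $\log(1+|t|)$, $1-e^{-|t|}$ and $|t|/(1+|t|)$ satisfy the hypothesis of Theorem \ref{thm:lower} at every $t_0>0$. The penalty $\arctan|t|$ satisfies it at $t_0=1/2$ with $F^{(4)}(t_0)>0$, so part 3 applies.

The penalties $\ell_0$, $\ell_1$, capped $\ell_1$, SCAD and MCP are piecewise quadratic. Up to scaling, the MCP used in \cite{LSG} is $1-(1-|t|)_+^2$. Replacing the square by a cube changes linear convergence into a worst-case exponent $2^{-\Theta(N)}$.

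\section{Conclusion}\label{sec:con}

Under Assumption \ref{asp}, the guarantee of \cite{LSG} for the nonconvex LASSO can be strengthened to a dimension-free power rate exactly for piecewise quadratic penalties. For all others the worst-case exponent is $O(N^{-2})$, and this order is exact for generic penalties. We do not determine whether $|t|^p$ itself has the generic order or a smaller one, and we do not close the factor four in Corollary \ref{cor}.

\section{Appendix}

We describe a point $(\bx,\by,\bg)$ by the equivalent affine coordinates $\bs=(\bx,\br,\be)$, where
\[
\br=\bA\bx-\by,\qquad \be=\frac{\bg-2(\by-\bb)}{L_y-2}.
\]
Let $L_\beta=f(\bx)+\|\by-\bb\|^2+\langle\bg,\br\rangle+\frac\beta2\|\br\|^2$ be the augmented Lagrangian, and put
\begin{equation}\label{energy}
E(\bs)=L_\beta+\|\be\|^2=\Phi(\bx)+\big(\tfrac\beta2-1\big)\|\br\|^2+(L_y-2)\langle\br,\be\rangle+\|\be\|^2 .
\end{equation}
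By \eqref{par}, $E-\Phi$ is a positive definite quadratic form in $(\br,\be)$. The first lemma adapts the descent argument of \cite{LSG}.

\begin{lemma}\label{lem:descent}
For every run and $k\ge0$ there is $\bd^{k+1}\in\partial\Phi(\bx^{k+1})$ such that
\begin{align}
E(\bs^k)-E(\bs^{k+1})&\ge c\|\bs^{k+1}-\bs^k\|^2,\label{desc}\\
\|\br^{k+1}\|+\|\be^{k+1}\|+\|\bd^{k+1}\|&\le C\|\bs^{k+1}-\bs^k\|.\label{err}
\end{align}
The constants do not depend on the initial point.
\end{lemma}

\begin{proof}
Write $\Delta\bx=\bx^{k+1}-\bx^k$. The last two updates in \eqref{alg} give
\begin{equation}\label{ident}
\begin{gathered}
\be^{k+1}=\by^{k+1}-\by^k,\qquad \br^{k+1}=\br^k+\bA\Delta\bx-\be^{k+1},\\
\beta\br^{k+1}=\bg^{k+1}-\bg^k=L_y\be^{k+1}-(L_y-2)\be^k .
\end{gathered}
\end{equation}
Comparing $\bx^{k+1}$ with $\bx^k$ in the proximal problem shows that the $\bx$-update lowers $L_\beta$ by at least $\frac12(L_x-\beta\|\bA\|^2)\|\Delta\bx\|^2$. As a function of $\by$, $L_\beta(\bx^{k+1},\by,\bg^k)$ has Hessian $(\beta+2)\mathbf I$, and its gradient at $\by^{k+1}$ is $-(L_y-2)\be^{k+1}$. So the $\by$-update lowers it by at least $2\|\be^{k+1}\|^2$. The $\bg$-update raises it by
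\[
\beta\|\br^{k+1}\|^2\le\tfrac{2L_y^2}{\beta}\big(\|\be^{k+1}\|^2+\|\be^k\|^2\big)\le\tfrac23\big(\|\be^{k+1}\|^2+\|\be^k\|^2\big).
\]
Hence $E(\bs^k)-E(\bs^{k+1})\ge\frac13(\|\Delta\bx\|^2+\|\be^{k+1}\|^2+\|\be^k\|^2)$. By \eqref{ident},
\[
\|\Delta\bx\|+\|\be^{k+1}\|+\|\be^k\|\asymp\|\bs^{k+1}-\bs^k\|,
\]
and $\br^k$ and $\br^{k+1}$ are $O(\|\bs^{k+1}-\bs^k\|)$. Finally, optimality in the proximal problem shows that
\[
\bd^{k+1}=(2\bA\T\bA-L_x\mathbf I)\Delta\bx-\bA\T\big[(\beta-2)\br^k+(L_y-2)\be^k\big]
\]
belongs to $\partial\Phi(\bx^{k+1})$. Both inequalities follow.
\end{proof}

Since $E\ge0$, every run has $\bs^{k+1}-\bs^k\to\bo$ and $\bd^k\to\bo$. The next lemma is a form of the standard KL argument \cite{AB}.

\begin{lemma}\label{lem:rate}
Let $m\ge2$ and let $\Omega\subset\R$ be finite. Suppose that a run satisfies
\begin{equation}\label{KL}
{\rm dist}(\Phi(\bx^k),\Omega)\le C\|\bd^k\|^{m/(m-1)}\quad\mbox{for all large }k .
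\end{equation}
Then it converges, R-linearly if $m=2$ and at the rate $O(k^{-1/(m-2)})$ if $m>2$.
\end{lemma}

\begin{proof}
Both $E(\bs^k)$ and $\Phi(\bx^k)$ tend to the same limit $\omega$, and $\omega\in\Omega$ by \eqref{KL}. For large $k$, $\omega$ is the point of $\Omega$ nearest to $\Phi(\bx^k)$. Put $\Delta_k=E(\bs^k)-\omega\ge0$ and $\sigma=1-2/m$. By \eqref{energy}, \eqref{err} and \eqref{KL}, $\Delta_{k+1}\le C\|\bs^{k+1}-\bs^k\|^{m/(m-1)}$. Then \eqref{desc} gives
\[
\Delta_k-\Delta_{k+1}\ge c\Delta_{k+1}^{1+\sigma}.
\]
If some $\Delta_k$ is zero, the run is eventually constant. If $m=2$, then $\Delta_k$ and the steps decay geometrically. Otherwise
\[
\Delta_{k+1}^{-\sigma}-\Delta_k^{-\sigma}\ge\Delta_{k+1}^{-\sigma}\big[1-(1+c\Delta_{k+1}^\sigma)^{-\sigma}\big]\to c\sigma>0,
\]
so $\Delta_k=O(k^{-m/(m-2)})$. By Cauchy--Schwarz and \eqref{desc},
\[
\sum_{j=k}^{2k-1}\|\bs^{j+1}-\bs^j\|\le C\sqrt{k\Delta_k}=O(k^{-1/(m-2)}).
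\]
Summing over dyadic blocks completes the proof.
\end{proof}

To verify \eqref{KL}, partition $\R^N$ into finitely many \emph{cells}. A cell $K$ is a product whose factors are breakpoints or open intervals cut out by the breakpoints. The restriction $\Phi_K$ is smooth in the free coordinates, and $\|\nabla\Phi_K(\bx^k)\|\le\|\bd^k\|$ when $\bx^k\in K$. By compactness, \eqref{KL} holds for every bounded run if, for each cell $K$ and each $\bar\bx$ in its closure, there is $\omega\in\R$ with
\begin{equation}\label{cell}
|\Phi_K(\bx)-\omega|\le C\|\nabla\Phi_K(\bx)\|^{m/(m-1)}\quad\mbox{for $\bx\in K$ near $\bar\bx$}.
\end{equation}

We turn to lower bounds. For $t_0>0$ that is not a breakpoint, write
\[
R(\xi)=\lambda\big[F(t_0+\xi)-F(t_0)-F'(t_0)\xi-\tfrac12F''(t_0)\xi^2\big]=\rho_3\xi^3+\rho_4\xi^4+\xi^5\bar R(\xi),
\]
where $\bar R$ is smooth near $0$. If $\rho_3\ne0$, concavity forces $F''(t_0)<0$.

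\begin{lemma}\label{lem:slow}
Let $d<N$ and let $q$ be a quadratic form on $\R^d$ such that
\begin{equation}\label{pd}
q(\bxi)-\tfrac\lambda2F''(t_0)\|\bxi\|^2\quad\mbox{is positive definite}.
\end{equation}
Suppose that $\Psi(\bxi)=q(\bxi)+\sum_iR(\xi_i)$ has order $m$. Then there are an invertible $\bA\in\R^{N\times N}$ and a vector $\bb$ such that $\Phi(\bx^*+\cdot)-\Phi(\bx^*)$ has order $m$, where $\bx^*=(t_0,\dots,t_0)$. For all parameters satisfying \eqref{par}, some run has $\bx^k\to\bx^*$ and $\|\bx^k-\bx^*\|\ge ck^{-1/(m-2)}$.

If the matrix $\bH$ of $\Psi$ is positive definite, then $\bx^*$ is a strict local minimizer, and such runs start from all points of a nonempty open set.
\end{lemma}

\begin{proof}
1. \emph{The data.} There is $\Lambda>0$ such that
\begin{equation}\label{support}
\lambda F(t')\ge\lambda F(t)+\lambda F'(t)(t'-t)-\tfrac\Lambda2(t'-t)^2
\end{equation}
for all $t$ near $t_0$ and all $t'\in\R$. This follows from Taylor's formula when $t'$ is near $t_0$, and from $F\ge0$ otherwise. Extend $q$ and $\Psi$ to $\R^N$ by adding $\Lambda\xi_i^2$ to $q$ for $d<i\le N$. This preserves \eqref{pd} and the reduced function, and appends a positive diagonal block to $\bH$. By \eqref{pd}, we can choose an invertible $\bA$ and a vector $\bb$ with
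\[
\|\bA(\bx^*+\bxi)-\bb\|^2={\rm const}+q(\bxi)-\lambda\sum_i\big[F'(t_0)\xi_i+\tfrac12F''(t_0)\xi_i^2\big].
\]
Then $\Phi(\bx^*+\bxi)-\Phi(\bx^*)=\Psi(\bxi)$. Also $\|\bA\|^2\ge\Lambda$, so \eqref{par} implies $L_x>\Lambda$.

2. \emph{The local iteration.} By \eqref{support}, each $\bx$ near $\bx^*$ is the unique proximal point of $\bx+\nabla f(\bx)/L_x$. The latter map is a local diffeomorphism, since $\lambda F''(t_0)\ge-\Lambda$. The proximal map is thus locally its smooth inverse, and \eqref{alg} defines a smooth map $T$ near the fixed point $\bs^*=(\bx^*,\bo,\bo)$. Each update in \eqref{alg} changes one block and has an invertible derivative in that block, because $L_x>\beta\|\bA\|^2$ and $L_y>2$. So $T$ is a local diffeomorphism.

Translate so that $\bs^*=\bo$ and $E(\bo)=0$. Near the origin,
\begin{equation}\label{smooth}
E(\bs)-E(T\bs)\ge c\|T\bs-\bs\|^2,\qquad \|T\bs-\bs\|\asymp\|\nabla E(\bs)\| .
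\end{equation}
Indeed, the first inequality is \eqref{desc}. By \eqref{err}, $\nabla E(T\bs)$ is $O(\|T\bs-\bs\|)$, and hence so is $\nabla E(\bs)$. Conversely, the proximal argument in \eqref{alg} differs from $\bx+\nabla f(\bx)/L_x$ by $O(\|\nabla\Phi(\bx)\|+\|\br\|+\|\be\|)=O(\|\nabla E(\bs)\|)$. This bounds the change in $\bx$, and \eqref{ident} then bounds the changes in $\br$ and $\be$.

By \eqref{energy}, $E$ has order $m$ with the same reduced function $P$. Write $\bs=(u,\bw)$ as in Definition \ref{def:order}, with $\br$ and $\be$ included in $\bw$. Let $\mathbf n$ be the unit vector of the $u$-axis. Then
\begin{equation}\label{transv}
|u|\le C\|\bx-\bx^*\|,\qquad \|\bw-\bw(u)\|\le C\|\nabla E(\bs)\| .
\end{equation}

3. \emph{The spectrum.} Let $\bJ$ be the Jacobian of $T$ at the origin, and let $Q$ be the quadratic part of $E$. Passing to the limit at the origin in \eqref{smooth} gives
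\[
Q(\bs)-Q(\bJ\bs)\ge c\|\bJ\bs-\bs\|^2,\qquad\|\bJ\bs-\bs\|\asymp\|\nabla^2E(\bo)\bs\| .
\]
The first inequality also holds for complex vectors, with $Q$ extended as a Hermitian form. It shows that $1$ is the only possible eigenvalue of modulus one. By the second relation, its eigenspace is spanned by $\mathbf n$. The equation $\bJ\bs=\bs+\mathbf n$ is impossible, because $Q(\bs+\mathbf n)=Q(\bs)$. Thus the eigenvalue $1$ is algebraically simple.

4. \emph{A slow run.} The center manifold theorem \cite{Shub} states that a smooth local diffeomorphism has, at a fixed point, a locally invariant $C^1$ manifold tangent to the generalized eigenspace of the eigenvalues of modulus one. Here it is a curve tangent to $\mathbf n$, which we parametrize by $u$.

Let $\bs$ lie on this curve with small $u>0$, and let $u+h$ be the first coordinate of $T\bs$. As $u\to0$ we have $T\bs-\bs=h(\mathbf n+o(1))$, so $\|\nabla E(\bs)\|\asymp|h|$. In particular $h\ne0$, since the origin is an isolated stationary point. By \eqref{transv} and $\nabla^2E(\bo)\mathbf n=\bo$,
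\[
\partial_uE(\bs)=\partial_uE(u,\bw(u))+o(|h|)=P'(u)+o(|h|).
\]
Taylor's formula now gives $E(T\bs)-E(\bs)=hP'(u)+o(h^2)$. Comparing with \eqref{smooth}, we obtain $-hP'(u)\ge ch^2$, and therefore
\[
0<-h\le Cu^{m-1}.
\]
Start on the curve with small $u_0>0$. The coordinates $u_k$ stay positive and decrease. Their limit is $0$, because no other nearby point of the curve is fixed. Moreover $u_{k+1}^{2-m}-u_k^{2-m}\le C$, so $u_k\ge ck^{-1/(m-2)}$. By \eqref{transv}, this is the required run.

5. \emph{An open set of slow runs.} Let $\bH\succ0$. Then the origin is a strict local minimizer of $E$, and near it
\begin{equation}\label{sandwich}
P(u)\le E(\bs)\le P(u)+C\|\nabla E(\bs)\|^2 .
\end{equation}
Fix a small open ball around the origin. Let $U$ be the set of its points with $E(\bs)<\min\{2P(u),\eta\}$. This set is open and nonempty, $u\ne0$ on it, and it shrinks to the origin as $\eta\downarrow0$.

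Let $\bs\in U$, and let $u^+$ be the first coordinate of $T\bs$. By \eqref{smooth}, $|u^+-u|\le C|u|^{m/2}$. So $u^+/u$ and $P(u^+)/P(u)$ tend to $1$ uniformly as $\eta\downarrow0$. By \eqref{sandwich} and Lemma \ref{lem:descent}, there is a fixed $C_1$ with
\[
E(T\bs)-P(u^+)\le C_1\big(E(\bs)-E(T\bs)\big).
\]
For small $\eta$ it follows that
\[
E(T\bs)\le\frac{P(u^+)+2C_1P(u)}{1+C_1}<2P(u^+),
\]
and hence $T(U)\subset U$. A run in $U$ has $\nabla E(\bs^k)\to\bo$, so it converges to the origin.

For large $k$, let $j<k$ be the last index with $|u_j|\ge2|u_k|$. Then $|u_j|\le2|u_{j+1}|\le4|u_k|$, and
\[
u_k^2\le(u_j-u_k)^2\le Ck\sum_{i\ge j}\|\bs^{i+1}-\bs^i\|^2\le CkE(\bs^j)\le Ck|u_k|^m .
\]
Thus $|u_k|\ge ck^{-1/(m-2)}$ for every run that starts in $U$.
\end{proof}

The next lemma supplies the free parameters for Theorem \ref{thm:lower}.

\begin{lemma}\label{lem:roots}
Let $n\ge1$ and $D=n(n+1)/2$. There are $a_1,\dots,a_n>0$ such that, with $\phi_j(z)=\sqrt{a_j^2+z}-a_j$, the following linear map on $\R^D$ is invertible. It sends $(\chi_{ij})_{1\le i\le j\le n}$ to the Taylor coefficients of $z^2,\dots,z^{D+1}$ in $\sum_{i\le j}\chi_{ij}\phi_i\phi_j$.
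\end{lemma}

\begin{proof}
Put $\psi_j(t)=\sqrt{t+j}$ for $t>0$. The $D+2$ functions
\[
1,\qquad t,\qquad \psi_j\ \ (1\le j\le n),\qquad \psi_i\psi_j\ \ (1\le i<j\le n)
\]
are linearly independent, since continuation around $-j$ changes the sign of $\psi_j$ and of no other root. They are analytic, so their Wronskian is nonzero at some $t_1>0$. Hence no nonzero function in their span vanishes at $t_1$ to order $D+2$.

Set $a_j=\psi_j(t_1)$, so that $\phi_j(z)=\psi_j(t_1+z)-a_j$. As a function of $t=t_1+z$, the sum $\sum\chi_{ij}\phi_i\phi_j$ lies in this span, and it is $O(z^2)$. If the stated coefficients vanish, the sum is therefore identically zero. The coefficient of $\psi_i\psi_j$ gives $\chi_{ij}=0$ for $i<j$. Since $\phi_j^2=z-2a_j\phi_j$, the coefficient of $\psi_j$ then gives $\chi_{jj}=0$.
\end{proof}

The last lemma is the dimension count for Theorem \ref{thm:generic}. The map $\pi$ in it records which coordinates of a point have equal absolute values. We use Puiseux's theorem with parameters \cite{Pawlucki} in the following form. If $g$ is a bounded semialgebraic map on $B\times(0,1)$, where $B$ is an open ball, then for some smaller open ball $B'$, integer $\nu\ge1$ and $\eta>0$, the map $g(\tau,t^\nu)$ extends analytically from $B'\times(0,\eta)$ to $B'\times(-\eta,\eta)$. For the basic properties of semialgebraic sets, see \cite{BCR}.

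\begin{lemma}\label{lem:codim}
Let $1\le d\le N$ and $m=N^2+3N+4$, and let $\pi:\{1,\dots,d\}\to\{1,\dots,l\}$ be onto. For a quadratic form $q$ on $\R^d$ and an array $\kappa=(\kappa_{aj})_{1\le a\le l,\,3\le j\le m}$, put
\[
p_{q,\kappa}(\bxi)=q(\bxi)+\sum_{i=1}^d\sum_{j=3}^m\kappa_{\pi(i)j}\,\xi_i^j .
\]
Let $Z$ be the set of $\kappa$ for which some $q$ satisfies
\begin{equation}\label{bad}
\liminf_{\bxi\to\bo}\|\nabla p_{q,\kappa}(\bxi)\|/\|\bxi\|^{m-1}=0 .
\end{equation}
Then $Z$ is semialgebraic and has codimension greater than $l$.
\end{lemma}

\begin{proof}
The set $Z$ is semialgebraic by the Tarski--Seidenberg theorem. Suppose that its codimension is at most $l$. Choose an analytic semialgebraic immersion $\tau\mapsto\kappa(\tau)\in Z$ of an open ball of dimension $\dim Z$. Choose $q(\tau)$ satisfying \eqref{bad} semialgebraically, and write $p_\tau=p_{q(\tau),\kappa(\tau)}$. Also choose semialgebraically a minimizer $\bxi(\tau,\rho)$ of $\|\nabla p_\tau\|$ on the sphere of radius $\rho\in(0,1)$. A semialgebraic function of $\rho$ has a limit in $[-\infty,\infty]$ at $0$, so \eqref{bad} gives
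\[
\|\nabla p_\tau(\bxi(\tau,\rho))\|=o(\rho^{m-1})\quad\mbox{for each }\tau .
\]

After shrinking the ball, we may assume that $q(\tau)$ is analytic and that $\bm\zeta(\tau,t)=\bxi(\tau,t^\nu)$ extends analytically across $t=0$. Then $\bm\zeta$ is divisible by $t^\nu$, and $\nabla p_\tau(\bm\zeta)$ is divisible by $t^{\nu(m-1)+1}$. Integrating $\partial_t[p_\tau(\bm\zeta)]=\langle\nabla p_\tau(\bm\zeta),\partial_t\bm\zeta\rangle$ from $t=0$ shows that $p_\tau(\bm\zeta)$ is divisible by $t^{\nu m+1}$.

Fix $\tau$, and let a dot denote differentiation in a direction $\dot\tau$. This operation preserves divisibility by powers of $t$. Since $p_{q,\kappa}$ is linear in $(q,\kappa)$,
\begin{equation}\label{variation}
p_{\dot q,\dot\kappa}(\bm\zeta)=\big[p_\tau(\bm\zeta)\big]^{\displaystyle\cdot}-\langle\nabla p_\tau(\bm\zeta),\dot{\bm\zeta}\rangle=O(t^{\nu m+1}).
\end{equation}

Let $W$ be the space of arrays that do not depend on $a$ and vanish for odd $j$. As $m$ is even, $\dim W=m/2-1$. The directions $\dot\tau$ with $\dot\kappa\in W$ form a space of dimension at least
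\[
m/2-1-l\ge N(N+1)/2+1 .
\]
This exceeds the dimension of the space of quadratic forms on $\R^d$. So some nonzero direction has $\dot q=0$ and $\dot\kappa\in W$, and $\dot\kappa\ne0$ because $\kappa(\tau)$ is an immersion. Let $j\le m$ be the lowest degree present in $\dot\kappa$. It is even, so
\[
|p_{0,\dot\kappa}(\bm\zeta)|\asymp\sum_i\zeta_i^j\asymp t^{\nu j}\quad\mbox{as }t\downarrow0 .
\]
This contradicts \eqref{variation}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Put $d=2n+3<N$, $D=n(n+1)/2$ and $m=2D+2=n^2+n+2$. We construct the form $q$ required in Lemma \ref{lem:slow}.

1. \emph{Scaling.} Let $\theta=2\rho_4$ and $\sigma=-\theta/(3\rho_3)$. Both are nonzero. For $\epsilon>0$, introduce variables $v_0,\dots,v_n,\mu_0,\dots,\mu_n,z$ by writing the $d$ coordinates of $\bxi$ as
\[
\xi_j^\pm=\pm\epsilon^2v_j+\sigma\epsilon^4\mu_j\quad(0\le j\le n),\qquad \xi_z=\epsilon^3z .
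\]
We have $(\xi_j^+)^3+(\xi_j^-)^3=6\sigma\epsilon^8\mu_jv_j^2+2\sigma^3\epsilon^{12}\mu_j^3$. Hence $S_\epsilon=\epsilon^{-8}\sum_iR(\xi_i)$ extends to $\epsilon=0$, jointly smoothly in $\epsilon$ and the new variables, with
\[
S_0=\theta\sum_{j=0}^n(v_j^4-2\mu_jv_j^2).
\]
Take $a_1,\dots,a_n$ from Lemma \ref{lem:roots} and $a_0=0$. Define
\[
q_{\bchi}=\sum_{j=0}^n\big[\theta\mu_j^2+|\theta|(\mu_j+2a_jv_j-z)^2\big]+\sum_{1\le i\le j\le n}\chi_{ij}v_iv_j,\qquad G_{\bchi,\epsilon}=q_{\bchi}+S_\epsilon .
\]
Let $u=v_0$, and let $\bw$ collect the other variables. The quadratic part of $G_{\bchi,\epsilon}$ is $q_{\bchi}$, which does not involve $u$. Moreover $G_{\bchi,\epsilon}$ is even in $u$, because changing the sign of $u$ only exchanges $\xi_0^+$ and $\xi_0^-$.

2. \emph{The limiting function.} At $(\bchi,\epsilon)=(\bo,0)$,
\[
G_{\bo,0}=\sum_{j=0}^n\big[\theta(\mu_j-v_j^2)^2+|\theta|(\mu_j+2a_jv_j-z)^2\big].
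\]
The $2n+2$ linear forms $\mu_j$ and $\mu_j+2a_jv_j-z$ are coordinates for $\bw$. So for small $\bchi$ the Hessian $\bH$ in $\bw$ at the origin is nonsingular, and it is positive definite if $\theta>0$. By the implicit function theorem, the reduced function $P(u;\bchi,\epsilon)$ is smooth in all its arguments near zero. It is even in $u$ and has no constant or quadratic term.

All the squares in $G_{\bo,0}$ vanish on the curve
\[
z=u^2,\qquad v_j=\phi_j(u^2)\ \ (j\ge1),\qquad \mu_j=v_j^2\ \ (j\ge0).
\]
This curve is therefore $\bw(u)$ at $(\bchi,\epsilon)=(\bo,0)$. Since $\nabla_{\bw}G_{\bo,0}$ vanishes on it,
\begin{equation}\label{deriv}
P(u;\bo,0)=0,\qquad\frac{\partial P}{\partial\chi_{ij}}(u;\bo,0)=\phi_i(u^2)\phi_j(u^2).
\end{equation}

3. \emph{Choice of the coefficients.} Let $\Theta(\bchi,\epsilon)\in\R^D$ list the Taylor coefficients of $u^4,u^6,\dots,u^m$ in $P$. By \eqref{deriv} and Lemma \ref{lem:roots}, $\Theta(\bo,0)=\bo$ and the derivative of $\Theta$ in $\bchi$ is invertible there. For all sufficiently small $\delta,\epsilon>0$, the implicit function theorem gives a small $\bchi$ with $\Theta(\bchi,\epsilon)=(0,\dots,0,\delta)$. For this choice $G_{\bchi,\epsilon}$ has order $m$.

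4. \emph{Positivity.} Let $q$ be the form $\epsilon^8q_{\bchi}$ written in the variables $\bxi$. Then $\Psi=\epsilon^8G_{\bchi,\epsilon}$ has order $m$. We have
\[
\epsilon^4\mu_j=\frac{\xi_j^++\xi_j^-}{2\sigma},\qquad\epsilon^4v_j=\epsilon^2\,\frac{\xi_j^+-\xi_j^-}2,\qquad\epsilon^4z=\epsilon\xi_z .
\]
As $\epsilon\to0$ with $\bchi$ bounded, $q$ therefore tends to the positive semidefinite form
\[
\frac{\theta+|\theta|}{4\sigma^2}\sum_{j=0}^n(\xi_j^++\xi_j^-)^2 .
\]
Since $F''(t_0)<0$, condition \eqref{pd} holds for small $\epsilon$. The sign of $\theta$ is that of $F^{(4)}(t_0)$, so Lemma \ref{lem:slow} and Remark \ref{rem:order} give all three claims. \qed

\subsection{Proof of Theorem \ref{thm:generic}}\label{app:generic}

The multijet transversality theorem \cite[Theorem II.4.13]{GG} has the following consequence. Given a submanifold of codimension greater than $l$ in the space of $m$-jets at $l$ distinct points of $I$, the functions whose multijets avoid it form a residual subset of $C^\infty(I)$. Each set $Z$ in Lemma \ref{lem:codim} is a finite union of submanifolds of codimension greater than $l$. There are countably many choices of $(N,d,\pi)$. We thus obtain a residual set $\mathcal R_I$ such that
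\begin{equation}\label{avoid}
\big(\varphi^{(j)}(t_a)/j!\big)_{1\le a\le l,\,3\le j\le m}\notin Z
\end{equation}
for all $\varphi\in\mathcal R_I$, all $(N,d,\pi)$ and all distinct $t_1,\dots,t_l\in I$. The zero array belongs to $Z$, so $\varphi$ is not quadratic on any interval.

We verify \eqref{cell} with $m=N^2+3N+4$, using $0$ as the only breakpoint. Let $K$ have $d$ free coordinates. The case $d=0$ is trivial. After changing signs, we may assume that the free coordinates are positive on $K$. If $I=(0,\infty)$ and a free coordinate of $\bar\bx$ is zero, then $\|\nabla\Phi_K\|\to\infty$ at $\bar\bx$ while $\Phi_K$ stays bounded, so \eqref{cell} holds.

In all other cases $\Phi_K$ extends smoothly across $\bar\bx$ by means of $\varphi$. Let $\omega$ be the value of this extension at $\bar\bx$. If its gradient there is nonzero, \eqref{cell} is again immediate. If the gradient is zero, let $t_1,\dots,t_l$ be the distinct values of the free coordinates of $\bar\bx$. Taylor's formula gives
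\[
\frac{\Phi_K(\bar\bx+\bxi)-\omega}{\lambda}=p(\bxi)+O(\|\bxi\|^{m+1}),\qquad
\frac{\nabla\Phi_K(\bar\bx+\bxi)}{\lambda}=\nabla p(\bxi)+O(\|\bxi\|^m),
\]
where $p=p_{q,\kappa}$ for some $q$, and $\kappa$ is the array in \eqref{avoid}. Consequently
\[
\|\nabla\Phi_K\|\asymp\|\nabla p\|\ge c\|\bxi\|^{m-1}.
\]
The Bochnak--\L ojasiewicz inequality \cite{BL} states that an analytic function $p$ with $p(\bo)=0$ satisfies $|p|\le C\|\bxi\|\|\nabla p\|$ near the origin. Hence
\[
|\Phi_K-\omega|\le C\|\bxi\|\,\|\nabla\Phi_K\|\le C\|\nabla\Phi_K\|^{m/(m-1)} .
\]
This proves \eqref{cell}. Lemma \ref{lem:rate} now applies, and $m-2=(N+1)(N+2)$. \qed

\subsection{Proof of Theorem \ref{thm:poly}}\label{app:poly}

1. Each $\Phi_K$ is the restriction of a quadratic polynomial. If this polynomial has no stationary point, its gradient is bounded away from zero, and a run visits $K$ only finitely often. Otherwise it has a single critical value $\omega_K$, and diagonalizing its Hessian gives $|\Phi_K-\omega_K|\le C\|\nabla\Phi_K\|^2$ on all of $K$. So every run satisfies \eqref{KL} with $m=2$, and Lemma \ref{lem:rate} applies.

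2. D'Acunto and Kurdyka \cite{DK} proved that a polynomial $p$ of degree at most three in at most $N$ variables satisfies $\|\nabla p\|\ge c|p-p(\bar\bx)|^{1-1/m}$ near any point $\bar\bx$, with $m=3\cdot6^{N-1}$. This is \eqref{cell}, and Lemma \ref{lem:rate} applies to every bounded run.

3. Choose $t_0>0$ in a cubic piece, so that $R(\xi)=\rho_3\xi^3$ near $0$ with $\rho_3\ne0$. Let $n=\lfloor N/2\rfloor-2$, and write the $2n+3$ coordinates of $\bxi$ as
\[
\xi_j^\pm=\pm\epsilon^2v_j+\frac{\epsilon^3\mu_j}{6\rho_3}\quad(0\le j\le n),\qquad\xi_z=\epsilon^3z .
\]
Put $v_{n+1}=z$ and $q=\epsilon^7(z^2-\sum_{j=0}^n\mu_jv_{j+1})$. In the variables $\bxi$ the coefficients of $q$ are $O(\epsilon)$. Fix $\epsilon>0$ so small that \eqref{pd} holds. Then
\[
\epsilon^{-7}\Psi=z^2+\sum_{j=0}^n\mu_j(v_j^2-v_{j+1})+\epsilon^2\Big(\rho_3z^3+\frac1{108\rho_3^2}\sum_{j=0}^n\mu_j^3\Big).
\]
The quadratic part does not involve $u=v_0$ and is nonsingular in the other variables. Stationarity in those variables gives
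\[
v_{j+1}=v_j^2+O(\mu_j^2)\ \ (0\le j\le n),\qquad\mu_{j-1}=2v_j\mu_j\ \ (1\le j\le n),\qquad\mu_n=2z+O(z^2).
\]
Thus every $\mu_j$ is $O(|z|)$, and by induction $v_j=u^{2^j}+O(z^2)$ for $j\le n+1$. The case $j=n+1$ gives $z\sim u^{2^{n+1}}$, and then $v_j\sim u^{2^j}$ for all $j$. The reduced function of $\epsilon^{-7}\Psi$ satisfies
\[
P'(u)=2u\mu_0=2^{n+1}\mu_n\prod_{j=0}^nv_j\sim2^{n+2}u^{2^{n+2}-1}.
\]
Hence $\Psi$ has order $2^{n+2}=2^{\lfloor N/2\rfloor}$, and Lemma \ref{lem:slow} completes the proof. \qed

\end{document}
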